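# Orthogonally weighted $\ell_{2,1}$ regularization at every rank: exact recovery, measurement bounds and stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petrosyan, Pieper and Tran showed that orthogonally weighted $\ell_{2,1}$ ($ow\ell_{2,1}$) minimization recovers a row-sparse matrix whose rank $r$ equals its sparsity $s$. We prove recovery for every $r\le s$ under a null space condition whose constant, the rank defect $s-r$, is optimal. We then determine the required number of measurements up to absolute constants, both for uniform recovery and for the recovery of each individual matrix from Gaussian data. Finally, we show that the solutions of the noisy problems have the correct rank and an error linear in the noise level, once that level is small.

## 1. Introduction

In joint sparse recovery one observes $Y=AX$, with $A\in\mathbb R^{M\times N}$ known, and seeks the matrix $X\in\mathbb R^{N\times K}$, which has at most $s$ nonzero rows. The problem becomes easier as $r=\operatorname{rank}X$ grows, but convex $\ell_{2,1}$ minimization does not profit from this in the worst case [2]. The alternative studied in [13, 14] is
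$$\min_Z\ \Phi(Z)\quad\text{subject to } AZ=Y,\qquad \Phi(Z)=ow\ell_{2,1}(Z)=\|Z(Z^TZ)^{\dagger/2}\|_{2,1}.\tag{1}$$
For data with $\|Y-AX\|_F\le\delta$, it is replaced by one of
$$\min_Z\ \Phi(Z)+\tfrac1{2\alpha}\|AZ-Y\|_F^2,\tag{2}$$
$$\min_Z\ \Phi(Z)\quad\text{subject to }\|AZ-Y\|_F\le\delta.\tag{3}$$

The rank-awareness theorem of Petrosyan, Pieper and Tran [13, Theorem 3.3] gives exact recovery by (1) when $r=s$. For $r<s$ they give conditions under which a minimizer exists, without identifying it with $X$. They also leave the accuracy of (2) open. We prove the following.

i) For every $r\le s$, a matrix $X$ with row support $S$ of size $s$ is the unique solution of (1) if
$$\|h_{S^c}\|_1^2-\|h_{S^c}\|_2^2>(s-r)\operatorname{dist}(h,\operatorname{ran}X)^2\qquad\text{for all }h\in\ker A\setminus\{0\}.\tag{4}$$
The factor $s-r$ cannot be lowered.

ii) For $r<s$, the least number of measurements with which (1) can recover all such matrices is
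$$M\asymp s\,\frac{\log(eN/(s-r))}{\log(es/(s-r))}.$$

iii) For $r<s$, the number of Gaussian measurements needed for a given $X$ satisfies
$$M-r\asymp (s-r)+\psi\log\frac{e(N-r)}{\psi},$$
where $\psi\in[s/r,\ s-r+1]$ is an explicit function of $\operatorname{ran}X$.

iv) Under each of these recovery guarantees, the solutions of (3), and of (2) with $\alpha\asymp\delta$, are within $O(\delta)$ of $X$ as $\delta\to0$.

All statements concern global minimizers. We make no claim that a particular algorithm finds them.

### 1.1. Notational conventions

We write $\|\cdot\|_F$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms, and $\|\cdot\|_{2,1}$ for the sum of the Euclidean row norms. A subscript $T$ sets the rows outside $T$ to zero, and $\mathbb R^T$ is the space of vectors supported in $T$. The spark of $A$ is the least support size of a nonzero kernel vector, or $\infty$ if there is none. A Gaussian matrix has independent $\mathcal N(0,1)$ entries.

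For a subspace $\mathcal V\subset\mathbb R^N$ with orthogonal projector $P_{\mathcal V}$, let $q_n=\|P_{\mathcal V}e_n\|_2\in[0,1]$ and $\Phi(\mathcal V)=\sum_nq_n$. Then $\sum_n q_n^2=\dim\mathcal V$ and $\Phi(Z)=\Phi(\operatorname{ran}Z)$. The function $\Phi$ is continuous at fixed rank and lower semicontinuous everywhere [13, Appendix A]. Since $q-q'\ge(q^2-q'^2)/2$ for $0\le q'\le q\le1$,
$$\Phi(\mathcal V)\ge\Phi(\mathcal V')+\tfrac12(\dim\mathcal V-\dim\mathcal V')\qquad\text{whenever }\mathcal V'\subset\mathcal V.\tag{5}$$

Throughout, $X$ has rank $r\ge1$ and vanishes outside a set $S$ of $s$ rows. We put
$$d=s-r,\qquad \mathcal U=\operatorname{ran}X,\qquad p_n=\|P_{\mathcal U}e_n\|_2,\qquad \mathcal E=\mathcal U+\ker A,\qquad \omega(x)=\|x\|_1^2-\|x\|_2^2 .$$
To a subspace $\mathcal V$ we attach the numbers
$$t=\sum_{n\notin S}q_n,\qquad b=\sum_{n\notin S}q_n^2,\qquad L=\sum_{n\in S}(p_n-q_n),\qquad \Delta=\|(I-P_{\mathcal U})P_{\mathcal V}\|_F .$$
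They satisfy $\Phi(\mathcal V)-\Phi(\mathcal U)=t-L$ and $b\le\Delta^2\le\dim\mathcal V$.

### 1.2. Organization

Section 2 reviews earlier work. Section 3 proves i), Section 4 proves ii) and iii), and Section 5 proves iv). The inequalities for $\Phi$ on which these proofs rest are established in Appendix A.

## 2. Literature review

**$\ell_1/\ell_2$ and $ow\ell_{2,1}$ regularization.** Problem (1) was proposed in [14], and [13] is the closest work to ours. For $K=1$ it is $\ell_1/\ell_2$ minimization. Xu, Narayan, Tran and Webster [17] proved uniform recovery in that case when $\|h\|_1>3\sqrt s\|h\|_2$ on $\ker A\setminus\{0\}$, and Yu and Huang [18] extended this to other norm ratios. Condition (4) is weaker at every rank; see Corollary 3.3. We know of no earlier exact recovery guarantee for (1) with $1<r<s$.

**Joint sparse recovery.** Davies and Eldar [2] characterized uniform identifiability by $2s<\operatorname{spark}(A)-1+r$. Rank-deficient matrices have mainly been treated by greedy and MUSIC-type methods [1, 8, 9, 10]. These run in polynomial time. For a fixed $X$ whose nonzero rows are in general position, their Gaussian guarantees have the form $M\gtrsim s(1+r^{-1}\log N)$ [1].

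Our theorems need no general position assumption and come with matching lower bounds. When the nonzero leverage scores $p_n^2$ are comparable, iii) gives $M=r+O(s-r+(s/r)\log N)$. This is $(1+o(1))s$ as soon as $s-r+\log N=o(s)$.

The parameter $\psi$ is the sparsity-overlap function that Obozinski, Wainwright and Jordan [12] introduced for the group Lasso. Here it is evaluated at an orthonormal basis of $\operatorname{ran}X$ instead of at $X$.

**Techniques.** Lemma A.1 uses the determinantal measure of a subspace [11]. The uniform lower bound adapts the packing arguments of [3, 4]. Section 4.2 uses the projection away from $\operatorname{ran}Y$ familiar from MUSIC, a least squares dual certificate [6], Maurey's sampling argument [15], and the quotient property of Gaussian matrices [16].

## 3. Rank-awareness at every rank

We say that the *growth condition* holds if $\mathcal U\cap\ker A=\{0\}$ and, for some $\eta>0$,
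$$\Phi(\mathcal V)-\Phi(\mathcal U)\ge\eta\,\Delta\qquad\text{for all }\mathcal V\subset\mathcal E\text{ with }\dim\mathcal V=r.\tag{6}$$

**Lemma 3.1.** *Let $Y=AX$ and $\mathcal U\cap\ker A=\{0\}$.*

1. *If (6) holds, then $X$ is the unique solution of (1).*
2. *Let $\mathcal V\subset\mathcal E$ have dimension $r$. If $\mathcal V\cap\ker A=\{0\}$, then $\mathcal V$ is the range of a feasible matrix. If $\Phi(\mathcal V)<\Phi(\mathcal U)$, then $X$ does not solve (1).*

*Proof.* A feasible $Z$ has $\operatorname{ran}Z\subset\mathcal E$ and $\operatorname{rank}Z\ge\operatorname{rank}Y=r$. If $\Phi(Z)\le\Phi(X)$, then (5) and (6) force $\operatorname{ran}Z=\mathcal U$. The columns of $Z-X$ then lie in $\mathcal U\cap\ker A$, so $Z=X$.

If $\mathcal V\cap\ker A=\{0\}$, then $A$ maps $\mathcal V$ bijectively onto $\operatorname{ran}Y$, which gives the feasible matrix. Such subspaces are dense among the $r$-dimensional subspaces of $\mathcal E$, so the last claim follows by continuity. ∎

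**Theorem 3.2.** *Let $1\le r\le s$ and $Y=AX$. If (4) holds, then the growth condition holds and $X$ is the unique solution of (1).*

*Proof.* Both sides of (4) vanish on $\mathcal U$, so $\mathcal U\cap\ker A=\{0\}$. By compactness there is $\nu>d$ such that $\omega(h_{S^c})\ge\nu\operatorname{dist}(h,\mathcal U)^2$ on $\ker A$. Adding an element of $\mathcal U$ to $h$ changes neither side, so this inequality holds on $\mathcal E$.

Let $\mathcal V\subset\mathcal E$ have dimension $r$. Lemma A.1 provides vectors $v^J\in\mathcal V$ with $\sum_Jv^J(v^J)^T=P_{\mathcal V}$ and
$$t^2-b^2\ge\sum_J\omega(v^J_{S^c})\ge\nu\sum_J\operatorname{dist}(v^J,\mathcal U)^2=\nu\Delta^2 .$$
Lemma A.2 gives $L\le\sqrt{b^2+d\Delta^2}$. Therefore
$$\Phi(\mathcal V)-\Phi(\mathcal U)\ge\sqrt{b^2+\nu\Delta^2}-\sqrt{b^2+d\Delta^2}\ge(\sqrt{r+\nu}-\sqrt s)\,\Delta .$$
The last step holds because the middle expression decreases in $b^2$, and $b^2\le\Delta^4\le r\Delta^2$. Since $r+\nu>s$, this is (6), and Lemma 3.1 applies. ∎

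**Corollary 3.3.** *Problem (1) uniquely recovers every $s$-row sparse matrix of rank $r$ if*
$$\omega(h_{S^c})>(s-r)\|h\|_2^2\qquad\text{for all }h\in\ker A\setminus\{0\}\text{ and all }|S|=s.\tag{7}$$
*For $r<s$, it suffices that $\|h\|_1>(\sqrt s+\sqrt{s-r})\|h\|_2$ on $\ker A\setminus\{0\}$. For $r=s\le K$, condition (7) is equivalent to $\operatorname{spark}(A)>s+1$ and is also necessary.*

*Proof.* Clearly (7) implies (4). If $d\ge1$ and a unit vector $h$ violates (7), then with $y=\|h_{S^c}\|_2^2$,
$$\|h\|_1\le\sqrt{s(1-y)}+\sqrt{d+y}\le\sqrt s\,(1-y/2)+\sqrt d+\frac y{2\sqrt d}\le\sqrt s+\sqrt d .$$

For $d=0$, (7) says that $h_{S^c}$ always has at least two nonzero entries, which is the spark condition. Suppose it fails. Choose $h\in\ker A$, $S$ and $i\in S$ so that $h_i\ne0$ and $h_{S^c}$ has at most one nonzero entry. If $\operatorname{ran}X=\mathbb R^S$, then $Z=X-he_i^TX/h_i$ is a second feasible matrix with at most $s$ nonzero rows. Hence $\Phi(Z)\le s=\Phi(X)$. ∎

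The case $r=s$ is [13, Theorem 3.3], with a small correction. The hypothesis $s<\operatorname{spark}(A)$ stated there makes $X$ a minimizer, but uniqueness for all $X$ requires $s+1<\operatorname{spark}(A)$.

Next we give a necessary condition for $r<s$.

**Proposition 3.4.** *Let $r<s$ and $K\ge r$. Suppose that every $s$-row sparse $X$ of rank $r$ solves (1) with $Y=AX$. Then*
$$\|h_D\|_1\le\|h_{S^c}\|_1\qquad\text{for all }h\in\ker A\text{ and }D\subset S\text{ with }|D|=d,\ |S|=s.\tag{8}$$

*Proof.* Let $T=S\setminus D$, and let $X_0$ have the columns $e_n$, $n\in T$, followed by zero columns. For $g\in\mathbb R^N$ and small $\epsilon>0$, the range of $X_0+\epsilon ge_1^T$ has dimension $r$, and $q_n=\epsilon|g_n|+O(\epsilon^2)$ for $n\notin T$. Moreover,
$$0\le\sum_T(1-q_n)\le\sum_T(1-q_n^2)=\sum_{T^c}q_n^2=O(\epsilon^2).$$
Thus $\Phi(X_0+\epsilon ge_1^T)=r+\epsilon\|g_{T^c}\|_1+O(\epsilon^2)$. The choice $g=h_D$ gives an $s$-row sparse matrix of rank $r$, and $g=h_D-h$ gives a matrix with the same data. Comparing the two proves (8). ∎

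**Example 1.** Fix $r<s$ and $0<\theta<1$. Let $\ker A$ be spanned by a vector $h$ with $d$ entries equal to $1$ and $\ell$ entries equal to $\theta d/\ell$. Then (8) fails, so some $s$-row sparse matrix of rank $r$ is not recovered. On the other hand,
$$\min_{|S|=s}\frac{\omega(h_{S^c})}{\|h\|_2^2}\ge\frac{(\ell-s)(\ell-s-1)\theta^2d^2/\ell^2}{d+\theta^2d^2/\ell}\longrightarrow\theta^2d\qquad(\ell\to\infty).$$
Hence, for every pair $r<s$, the factor $s-r$ in (4) and (7) cannot be replaced by a smaller number.

## 4. The number of measurements

We use three known facts. In each, $B$ is an $m\times\ell$ Gaussian matrix.

* **(G1)** If $f$ is $\lambda$-Lipschitz for the Frobenius norm, then $\mathbb P(f(B)>\mathbb Ef(B)+u)\le e^{-u^2/(2\lambda^2)}$ for $u>0$. Also $\mathbb E\|B\|_{op}\le\sqrt m+\sqrt\ell$, and $\mathbb E\sigma_{\min}(B)\ge\sqrt m-\sqrt\ell$ for $\ell\le m$ [5, Chapters 8 and 9].
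* **(G2)** If $2\le\ell\le m/2$ and $u\ge1$, then $\mathbb P(\sigma_{\min}(B)\le\sqrt m/(2eu))\le u^{-m/2}$. This follows from [7, Proposition A.3].
* **(G3)** There are absolute constants $c_0,C_0>0$ with the following property. If $\ell\ge2m$, then with probability at least $1-e^{-c_0m}$, every $y\in\mathbb R^m$ equals $Bx$ for some $x$ with $\|x\|_1\le C_0\|y\|_2/\sqrt{\log(e\ell/m)}$ [5, Chapter 11].

### 4.1. Uniform recovery

**Theorem 4.1.** *Let $1\le r<s\le N$, $K\ge r$, and $M_*=s\log(eN/d)/\log(es/d)$.*

1. *A Gaussian matrix $A$ with $M\ge32000\,M_*$ satisfies (7) with probability at least $1-2e^{-M/16}$.*
2. *If $A$ is any matrix for which (1) recovers all $s$-row sparse matrices of rank $r$, then $M\ge M_*/14$.*

*Proof.* Put $R=es/d$, so that $M_*=s+s\log(N/s)/\log R$.

*Part 1.* We may assume $N>M$, since otherwise the kernel is almost surely trivial. The number of submatrices with $2000s$ columns is at most $(eN/d)^{2000s}\le R^{M/16}$. By (G1), (G2) and $\log R\le\sqrt R$, each has all its singular values in
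$$\big[R^{-1/4}\sqrt M/(2e),\ 3R^{1/4}\sqrt M\big]$$
except with probability $2R^{-M/8}$. So all of them do, except with probability $2e^{-M/16}$.

Let $0\ne h\in\ker A$. Split $S^c$ into blocks $T_1,T_2,\dots$ of size $k=1999s$ (the last may be smaller), in order of decreasing $|h_n|$. Then $\sum_{i\ge2}\|h_{T_i}\|_2\le\|h_{S^c}\|_1/\sqrt k$. Since $Ah_{S\cup T_1}=-\sum_{i\ge2}Ah_{T_i}$,
$$\|h\|_2\le(1+6e\sqrt R)\,\|h_{S^c}\|_1/\sqrt k\le18\sqrt{R/k}\,\|h_{S^c}\|_1 .$$
Thus $\|h_{S^c}\|_1^2>2d\|h\|_2^2\ge(d+1)\|h\|_2^2$, which implies (7).

*Part 2.* By (8), no nonzero kernel vector is $s$-sparse, so $M\ge s$. This settles the case $N<2s$.

Otherwise let $k=\lfloor s/2\rfloor\ge s/3$. By [5, Lemma 10.12], there are at least $(N/(4k))^{k/2}$ subsets of $\{1,\dots,N\}$ of size $k$ whose pairwise intersections have size less than $k/2$. The difference $x$ of two of their indicator vectors has between $k$ and $s$ nonzero entries, all equal to $\pm1$. Choose $S\supset\operatorname{supp}x$ and $D\subset S$ with $\|x_D\|_1\ge\min(d,k)\ge d/3$. For $h\in\ker A$, (8) gives
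$$\|x+h\|_1\ge\|x_D\|_1-\|h_D\|_1+\|h_{S^c}\|_1\ge d/3 .$$
So the indicator vectors are $d/3$-separated in the ball of radius $k$ of the normed space $\ell_1^N/\ker A$, whose dimension is at most $M$. Comparing volumes yields
$$(N/(2s))^{s/6}\le(1+6k/d)^M\le R^{2M}.$$
Hence $M_*\le2s+12M\le14M$. ∎

For instance, if $N=s^2$ and $s-r\le\sqrt s$, then $O(s)$ measurements suffice. Uniform recovery by $\ell_{2,1}$ minimization forces (8) with $D=S$ at every rank [13, Theorem 3.1], so by the same packing argument it needs order $s\log s$ measurements. The theorem also shows that at $r=s-1$ the number of measurements must already grow with $N$. Thus no condition on the spark alone, independent of $N$, can cover $r<s$.

### 4.2. Recovery of a given matrix

Now let $X$ have exactly $s$ nonzero rows. Let $U\in\mathbb R^{N\times r}$ be an orthonormal basis of $\mathcal U$, with rows $u_n^T$. Let $\Xi$ have the rows $u_n^T/p_n$ on $S$ and zero rows elsewhere. Define
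$$\psi=\|\Xi\|_{op}^2,\qquad \Lambda=U^T\Xi=\sum_{n\in S}\frac{u_nu_n^T}{p_n}\succeq I,\qquad G=\Xi-U\Lambda .$$
The number $\psi$ does not depend on the basis. The columns of $G$ lie in the $d$-dimensional space $\mathcal D=\mathbb R^S\cap\mathcal U^\perp$. The matrix $\Xi^T\Xi=\Lambda^2+G^TG\succeq I$ has trace $s$. Hence
$$\frac sr\le\psi\le d+1,\qquad \|\Lambda\|_{op},\|G\|_{op}\le\sqrt\psi,\qquad \operatorname{tr}(\Lambda^2-I)+\|G\|_F^2=d.\tag{9}$$
Also $\psi\le1/\min_Sp_n^2$, so $\psi\asymp s/r$ when the nonzero leverage scores are comparable.

**Theorem 4.2.** *There are absolute constants $C,c,c'>0$ such that the following holds. Let $X$ be as above with $1\le r<s<N$, let $A$ be Gaussian, let $Y=AX$, and put*
$$m_X=s-r+\psi\log\frac{e(N-r)}\psi .$$

1. *If $M\ge r+Cm_X$, then with probability at least $1-Ce^{-c'(M-r)}$ the growth condition holds and $X$ is the unique solution of (1).*
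2. *If $M\le r+cm_X$, then $X$ is the unique solution of (1) with probability at most $Ce^{-c'm_X}$.*

*Proof.* Adding rows to $A$ preserves unique recovery, so in part 2 we may assume $M=r+\lfloor cm_X\rfloor$. In both parts, then, $m=M-r\ge0$ and $\mathcal U\cap\ker A=\{0\}$ almost surely.

Condition on $AU$. Let $O$ be an orthonormal basis of $(A\mathcal U)^\perp$, and set $B=O^TA$. Then $\ker B=\mathcal E$, and $B$ acts on $\mathcal U^\perp=\mathcal D\oplus\mathbb R^{S^c}$ as a Gaussian matrix with $m$ rows. Write $g_n=Be_n$ for $n\notin S$.

*Part 1, Step 1: a bound for the linear term.* We claim that, except with probability $2e^{-m/32}$,
$$|\langle G,H\rangle|\le\tfrac14\|H_{S^c}\|_{2,1}+2\sqrt\psi\,\|H\|_F\qquad\text{for all }H\in\mathbb R^{N\times r}\text{ with }BH=0.\tag{10}$$

By (G1), $\sigma_{\min}(B|_{\mathcal D})\ge\sqrt m/2$ except with probability $e^{-m/32}$. Condition on such a $B|_{\mathcal D}$, and let $\Gamma$ be the least norm solution of $(B^T\Gamma)_S=G$. It is independent of the $g_n$. By (9), for large $C$,
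$$\|\Gamma\|_F\le2\sqrt{d/m}\le\tfrac18,\qquad \|\Gamma\|_{op}\le\lambda:=2\sqrt{\psi/m}.$$
By (G1),
$$\mathbb P\big(\|\Gamma^Tg_n\|_2>\tfrac14+u\big)\le e^{-m/(512\psi)}e^{-u^2/(2\lambda^2)}.$$
Let $\zeta^2=\sum_{n\notin S}(\|\Gamma^Tg_n\|_2-\frac14)_+^2$. Integrating the tail gives $\mathbb E\zeta^2\le2\lambda^2(N-s)e^{-m/(512\psi)}\le\psi$. Since $\zeta$ is $\lambda$-Lipschitz in $(g_n)$, we have $\zeta\le2\sqrt\psi$ except with probability $e^{-m/8}$.

Finally, $BH=0$ implies $\langle G,H\rangle=-\sum_{n\notin S}\langle\Gamma^Tg_n,H^Te_n\rangle$. The Cauchy–Schwarz inequality gives (10).

*Step 2: a bound for subspaces of $\mathcal E\cap\mathcal U^\perp$.* Let $\mu_k=\min(k\psi,d+1)$, so that $\mu_k\ge\psi$. We claim that, except with probability $Ce^{-c'm}$, for all $k\ge1$ and all $W\in\mathbb R^{N\times k}$ with orthonormal columns in $\mathcal E\cap\mathcal U^\perp$,
$$\|W_{S^c}\|_{2,1}\ge8\sqrt{k\mu_k}.\tag{11}$$

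Put $\ell=\lceil2^{15}\mu_k\rceil$ and $k'=\lceil k/2\rceil$. For large $C$ we have $d+\ell\le m/16$. Fix $T\subset S^c$ of size $\min(\ell,N-s)$. Let $f_T$ be the minimum of $\|BW'\|_F$ over matrices $W'$ with $k'$ orthonormal columns in $\mathcal D\oplus\mathbb R^T$, with $f_T=\infty$ if there are none. When finite, $f_T$ is 1-Lipschitz in $B$ and has mean at least $\frac34\sqrt{k'm}$. So $f_T\ge\frac12\sqrt{k'm}$ except with probability $e^{-km/64}$.

There are at most $(e(N-r)/\psi)^\ell\le\exp(2^{16}km_X)$ sets $T$. A union bound lets us assume the lower bound on $f_T$ for all $k$ and $T$. Since $m_X\ge\log(e(N-r))$, we may also assume $\|g_n\|_2\le2\sqrt m$ for all $n\notin S$.

Suppose that $W$, with rows $w_n^T$, has $\tau=\|W_{S^c}\|_{2,1}<8\sqrt{k\mu_k}$. Consider the random matrix that equals $\tau e_nw_n^T/\|w_n\|_2$ with probability $\|w_n\|_2/\tau$, for $n\notin S$. Let $\widetilde W$ be $W_S$ plus the average of $\ell$ independent copies of it. If $\tau=0$, take $\widetilde W=W$. Since $\mathbb E\widetilde W=W$ and $BW=0$,
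$$\mathbb E\Big(\|\widetilde W-W\|_F^2+\frac{\|B\widetilde W\|_F^2}{4m}\Big)\le\frac{2\tau^2}\ell\le\frac k{256}.$$
Fix a realization that obeys this bound. Its columns lie in some $\mathcal D\oplus\mathbb R^T$. By Mirsky's inequality, $\sum_i(\sigma_i(\widetilde W)-1)^2\le k/256$, so at least $k'$ singular values are at least $1/2$. The leading $k'$ left singular vectors form a matrix $W'$ with
$$\|BW'\|_F^2\le4\|B\widetilde W\|_F^2\le km/16<k'm/4 .$$
This contradicts the bound on $f_T$ and proves (11).

*Step 3: consequences of (11).* Let $\mathcal V\subset\mathcal E$ have any dimension. Let $V$ be an orthonormal basis of it, and set $H=(I-P_{\mathcal U})V$. Let $1\ge\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $H$, padded with zeros, and put $a_k=\sigma_k^2-\sigma_{k+1}^2$. Then
$$\sum_ka_k\le1,\qquad\sum_kka_k=\Delta^2,\qquad HH^T=\sum_{k\le\operatorname{rank}H}a_kW_kW_k^T,$$
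where $W_k$ consists of the first $k$ left singular vectors.

Put $F^2=\sum_ka_kk\mu_k$. Since $H_{S^c}=V_{S^c}$, the triangle inequality in $\ell_2$ and (11) give
$$t=\sum_{n\notin S}\Big(\sum_ka_k\|W_k^Te_n\|_2^2\Big)^{1/2}\ge\Big(\sum_ka_k\|(W_k)_{S^c}\|_{2,1}^2\Big)^{1/2}\ge8F\ge8\sqrt\psi\,\Delta.\tag{12}$$
For $0\le\theta\le d$ we have $k\mu_k\ge k\min(k,d)\ge\theta k-\theta^2/4$, and hence $F^2\ge\theta\Delta^2-\theta^2/4$. Taking $\theta=\Delta^2/2$ shows that
$$t\ge4\Delta^2\qquad\text{whenever }\Delta^2\le2d.\tag{13}$$

*Step 4: the growth condition.* Let $\dim\mathcal V=r$, and suppose first that $\Delta^2\le2d$. Choose the basis $V$ so that $Q=U^TV$ is symmetric positive semidefinite. Then $I-Q\preceq I-Q^2=H^TH$. We have $\Phi(\mathcal U)=\operatorname{tr}\Lambda$ and
$$\|V_S\|_{2,1}\ge\langle\Xi,V\rangle=\langle\Lambda,Q\rangle+\langle G,H\rangle .$$
It follows that
$$L\le\Delta^2+\langle\Lambda-I,H^TH\rangle+|\langle G,H\rangle| .$$
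By (9) and Cauchy–Schwarz, the $k$ largest eigenvalues of $\Lambda-I$ sum to at most $\sqrt{k\mu_k}$. So the middle term is at most $\sum_ka_k\sqrt{k\mu_k}\le F$. Now (10), (12) and (13) give $L\le(\frac14+\frac18+\frac14+\frac14)t$. Therefore $\Phi(\mathcal V)-\Phi(\mathcal U)\ge t/8\ge\Delta$.

Suppose instead that $\Delta^2>2d$. Apply Lemma A.3 repeatedly. Each application removes one dimension, lowers $\Delta^2$ by at most $1\le d$, and does not increase $\Phi-\dim$. We reach a subspace $\mathcal V'\subset\mathcal V$ with $d\le\Delta'^2\le2d$. By (13),
$$\Phi(\mathcal V)-r\ge\sum_n(q_n'-q_n'^2)\ge t'-b'\ge3\Delta'^2\ge3d .$$
Since $\Phi(\mathcal U)\le r+d$, we get $\Phi(\mathcal V)-\Phi(\mathcal U)\ge2d\ge\Delta/\sqrt r$. This proves (6), and with it part 1.

*Part 2, the case $m<d$.* Choose a uniformly random unit vector $w$ in $\mathcal D\cap\ker B$. By rotation invariance, it is uniform on the unit sphere of $\mathcal D$. Apply Lemma A.4 with this $w$ and a small $\theta>0$. The subspace $\operatorname{ran}V_\theta\subset\mathcal E$ differs from $\mathcal U$ and meets $\ker A$ trivially.

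If $G\ne0$, then $G^Tw\ne0$ almost surely, and $z=G^Tw/\|G^Tw\|_2$ gives $\Phi(V_\theta)<\Phi(\mathcal U)$. If $G=0$, then $\Lambda u_n=u_n/p_n$ for $n\in S$. Taking $z=u_i/p_i$, with $p_i$ minimal over $S$, gives $\Phi(V_\theta)\le\Phi(\mathcal U)$. In both cases unique recovery fails by Lemma 3.1.

*Part 2, the case $m\ge d$.* Here $m\ge cm_X/2$. For $c\le1/8$,
$$m\le2c\,\psi\log\frac{e(N-r)}\psi\le2c(N-r).$$
Thus $\ell=N-s-1$ satisfies $\ell\ge N-r-2m\ge(N-r)/2\ge2m$. Since $\log(m/\psi)\le m/\psi$, the first inequality also gives
$$\frac m\psi\le4c\log\frac{e(N-r)}m\le8c\log\frac{e\ell}m .$$

Fix $j\notin S$. Except with probability $e^{-m/2}+e^{-c_0m}$, the norm of $B$ on $\mathcal D\oplus\mathbb Re_j$ is at most $4\sqrt m$, and (G3) holds for the $\ell$ columns outside $S\cup\{j\}$. For every unit vector $w\in\mathcal D\oplus\mathbb Re_j$ there is then an $x$, supported outside $S\cup\{j\}$, with
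$$Bx=-Bw,\qquad\|x\|_1\le4C_0\sqrt{8c\psi}<\sqrt\psi/16,$$
provided $c$ is small.

Take $V_0$ and $H_0$ from Lemma A.5, with compact singular value decomposition $H_0=\sum_i\sigma_iw_iz_i^T$. Choose $x_i$ as above for each $w_i$, and set $V_1=V_0+\sum_i\sigma_ix_iz_i^T$. Then $BV_1=0$. The added rows are disjoint from those of $V_0$, so $V_1^TV_1\succeq I$. Hence $V_1$ has rank $r$ and
$$\Phi(V_1)\le\|V_1\|_{2,1}<\Phi(V_0)+\frac{\sqrt\psi}{16}\|H_0\|_*\le\Phi(\mathcal U).$$
By Lemma 3.1, $X$ does not solve (1). ∎

## 5. The noisy problems

The following result applies under (4), under (7), and on the event of Theorem 4.2(1).

**Theorem 5.1.** *Assume the growth condition. There are $\epsilon_0,C>0$, depending only on $A$ and $X$, such that the following holds whenever $\|Y-AX\|_F\le\delta$.*

1. *If $\delta\le\epsilon_0$, then (3) has a solution. Every solution $\bar Z$ has rank $r$ and satisfies $\|\bar Z-X\|_F\le C\delta$.*
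2. *If $\alpha+\delta^2/\alpha\le\epsilon_0$, then (2) has a solution. Every solution $\bar Z$ has rank $r$ and satisfies $\|\bar Z-X\|_F\le C(\alpha+\delta^2/\alpha)$.*

*Proof.* Constants in this proof depend on $A$ and $X$. Let $\rho=\|A(Z-X)\|_F\le\sigma_r(AX)/2$. Then $\sigma_r(Z)\ge\sigma_r(AX)/(2\|A\|_{op})$. The matrix $V$ of the first $r$ left singular vectors of $Z$ satisfies
$$\varepsilon:=\|(I-P_{\mathcal E})V\|_F\le\frac{\|(I-P_{\mathcal E})(Z-X)\|_F}{\sigma_r(Z)}\le C\rho,$$
because $\mathcal E$ contains $\mathcal U$ and $\ker A$.

A polar factor $V'$ of $P_{\mathcal E}V$, chosen with columns in $\mathcal E$, has $\|V-V'\|_F\le2\varepsilon$. Passing from $V'$ to $V$ changes $\Phi$ by at most $2\sqrt N\varepsilon$ and $\Delta$ by at most $2\varepsilon$. So (5) and (6) give, with $\Delta$ taken for $\operatorname{ran}V$,
$$\Phi(Z)-\Phi(X)\ge\eta\Delta+\tfrac12(\operatorname{rank}Z-r)-C_1\rho.\tag{14}$$

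Suppose that $\Phi(Z)\le\Phi(X)+\gamma$, where $\gamma\ge0$ and $\gamma+\rho$ is small. Then (14) gives $\operatorname{rank}Z=r$ and $\Delta\le C(\gamma+\rho)$. Since $A$ is injective on $\mathcal U$,
$$\|Z-X\|_F\le C\big(\rho+\|(I-P_{\mathcal U})Z\|_F\big)\le C\big(\rho+\Delta\|X\|_{op}+\Delta\|Z-X\|_F\big).$$
Absorbing the last term yields
$$\|Z-X\|_F\le C(\gamma+\rho).\tag{15}$$

Now let $Z$ be feasible, with objective value at most that of $X$. For (3), estimate (15) applies with $\gamma=0$ and $\rho\le2\delta$.

For (2), we may take $\gamma=\delta^2/(2\alpha)$. The residual $\beta=\|AZ-Y\|_F$ satisfies
$$\beta^2-\delta^2\le2\alpha(\Phi(X)-\Phi(Z))\le2\alpha s .$$
So $\rho\le\beta+\delta$ is small, and (14) improves this bound to $\beta^2-\delta^2\le2\alpha C_1(\beta+\delta)$. Thus $\rho\le2\delta+2C_1\alpha$. Since $2\delta\le\alpha+\delta^2/\alpha$, (15) gives the stated estimate.

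In both cases the set of such $Z$ is nonempty and bounded. Lower semicontinuity gives a minimizer. ∎

## References

1. J. D. Blanchard and M. E. Davies, *Recovery guarantees for rank aware pursuits*, IEEE Signal Process. Lett. 19 (2012).
2. M. E. Davies and Y. C. Eldar, *Rank awareness in joint sparse recovery*, IEEE Trans. Inform. Theory 58 (2012).
3. K. Do Ba, P. Indyk, E. Price and D. P. Woodruff, *Lower bounds for sparse recovery*, Proc. SODA, 2010.
4. S. Foucart, A. Pajor, H. Rauhut and T. Ullrich, *The Gelfand widths of $\ell_p$-balls for $0<p\le1$*, J. Complexity 26 (2010).
5. S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.
6. J.-J. Fuchs, *On sparse representations in arbitrary redundant bases*, IEEE Trans. Inform. Theory 50 (2004).
7. N. Halko, P.-G. Martinsson and J. A. Tropp, *Finding structure with randomness*, SIAM Rev. 53 (2011).
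8. J. Kim, J. Wang, L. T. Nguyen and B. Shim, *Joint sparse recovery using signal space matching pursuit*, arXiv:1912.12804.
9. J. M. Kim, O. K. Lee and J. C. Ye, *Compressive MUSIC: revisiting the link between compressive sensing and array signal processing*, IEEE Trans. Inform. Theory 58 (2012).
10. K. Lee, Y. Bresler and M. Junge, *Subspace methods for joint sparse recovery*, IEEE Trans. Inform. Theory 58 (2012).
11. R. Lyons, *Determinantal probability measures*, Publ. Math. IHÉS 98 (2003).
12. G. Obozinski, M. J. Wainwright and M. I. Jordan, *Support union recovery in high-dimensional multivariate regression*, Ann. Statist. 39 (2011).
13. A. Petrosyan, K. Pieper and H. Tran, *Orthogonally weighted $\ell_{2,1}$ regularization for rank-aware joint sparse recovery: algorithm and analysis*, arXiv:2311.12282 (November 2023 version).
14. A. Petrosyan, H. Tran and C. Webster, *Reconstruction of jointly sparse vectors via manifold optimization*, Appl. Numer. Math. 144 (2019).
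15. G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle, 1980–81.
16. P. Wojtaszczyk, *Stability and instance optimality for Gaussian measurements in compressed sensing*, Found. Comput. Math. 10 (2010).
17. Y. Xu, A. Narayan, H. Tran and C. G. Webster, *Analysis of the ratio of $\ell_1$ and $\ell_2$ norms in compressed sensing*, Appl. Comput. Harmon. Anal. 55 (2021).
18. L. Yu and N.-J. Huang, *Sparse recovery via $\ell_p^p/\ell_q^p$ ratio minimization: theory and algorithm*, arXiv:2605.25397.

## Appendix A. Properties of the regularizer

**Lemma A.1.** *Every subspace $\mathcal V$ of dimension $k\ge1$ contains finitely many vectors $v^J$ such that*
$$\sum_Jv^J(v^J)^T=P_{\mathcal V},\qquad\sum_J\omega(v^J_{S^c})\le t^2-b^2 .$$

*Proof.* Let $V$ be an orthonormal basis of $\mathcal V$, and let $V[J]$ be its submatrix with rows in $J$. For $|J|=k-1$, define $c_J\in\mathbb R^k$ by
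$$\langle c_J,y\rangle=\det\begin{pmatrix}y^T\\V[J]\end{pmatrix},$$
and put $v^J=Vc_J$. Complete a unit vector $y$ to an orthogonal matrix $[y,Q]$. The Cauchy–Binet formula gives
$$\sum_J\langle c_J,y\rangle^2=\sum_J\det(V[J]Q)^2=\det(Q^TV^TVQ)=1,$$
where empty determinants equal $1$. Hence $\sum_Jc_Jc_J^T=I$, which proves the first identity.

The entry $v_n^J$ vanishes for $n\in J$ and equals $\pm\det V[J\cup\{n\}]$ otherwise. Let $\mathcal I$ be a random $k$-set with $\mathbb P(\mathcal I=T)=\det(V[T])^2$. These probabilities sum to one, again by Cauchy–Binet. Then $\mathbb P(n\in\mathcal I)=\sum_J(v^J_n)^2=q_n^2$.

For $i\ne j$ put $\pi_{ij}=\mathbb P(i,j\in\mathcal I)\le q_iq_j$. Then $\sum_{J\not\ni j}(v_i^J)^2=q_i^2-\pi_{ij}$. The product $v_i^Jv_j^J$ vanishes unless $i,j\notin J$, so Cauchy–Schwarz gives
$$\sum_J|v_i^Jv_j^J|\le\sqrt{(q_i^2-\pi_{ij})(q_j^2-\pi_{ij})}\le q_iq_j-\pi_{ij}.$$
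In the last step the squares of the two sides differ by $\pi_{ij}(q_i-q_j)^2$.

Sum over ordered pairs $i\ne j$ in $S^c$. The variable $\xi=|\mathcal I\cap S^c|$ has mean $b$, so
$$\sum_J\omega(v_{S^c}^J)\le t^2-b-\mathbb E[\xi(\xi-1)]=t^2-\mathbb E\xi^2\le t^2-b^2 .\qquad∎$$

**Lemma A.2.** *If $\dim\mathcal V=r$, then $L\le\sqrt{b^2+d\Delta^2}$.*

*Proof.* We may assume $L>b$. All sums below run over $S$, so $\sum p_n^2=r$ and $\sum q_n^2=r-b$. In particular $L\le s-(r-b)$, and thus
$$0\le d+b-L\le d.\tag{16}$$
Since $p_n\le q_n+\|P_{\mathcal U}(I-P_{\mathcal V})e_n\|_2$,
$$x:=\sum(p_n-q_n)_+^2\le\|P_{\mathcal U}(I-P_{\mathcal V})\|_F^2=r-\operatorname{tr}(P_{\mathcal U}P_{\mathcal V})=\Delta^2 .$$
Put $a_n=1-(p_n+q_n)/2\ge0$. Then
$$0<L-\tfrac b2=\sum(p_n-q_n)a_n\le\sum(p_n-q_n)_+a_n .$$
Also $\sum(p_n+q_n)=L+2\sum q_n\ge L+2(r-b)$, so
$$\sum a_n^2=s-\sum(p_n+q_n)+\tfrac12\sum(p_n^2+q_n^2)-\tfrac14\sum(p_n-q_n)^2\le d+\tfrac32b-L-\tfrac x4 .$$
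Cauchy–Schwarz now gives $(L-\frac b2)^2\le x(d+\frac32b-L-\frac x4)$. This rearranges to
$$L^2\le b^2+db+(x-b)(d+b-L)-\tfrac14(x-b)^2 .$$
By (16), $x\le\Delta^2$ and $b\le\Delta^2$, the third term on the right is at most $(\Delta^2-b)d$. ∎

**Lemma A.3.** *Every nonzero subspace $\mathcal V$ has a subspace $\mathcal V'$ of codimension one with $\Phi(\mathcal V')\le\Phi(\mathcal V)-1$.*

*Proof.* Let $q_j$ be maximal. The vector $v=P_{\mathcal V}e_j/q_j$ has unit length and $v_j=q_j$. For $\mathcal V'=\mathcal V\cap v^\perp$ we have $q_n'^2=q_n^2-v_n^2$. Thus $q_j'=0$, and $q_n-q_n'\ge v_n^2/(2q_j)$ for $n\ne j$. Summing,
$$\Phi(\mathcal V)-\Phi(\mathcal V')\ge q_j+\frac{1-q_j^2}{2q_j}\ge1 .\qquad∎$$

The last two lemmas use the notation of Section 4.2.

**Lemma A.4.** *For unit vectors $z\in\mathbb R^r$ and $w\in\mathcal D$, let $v=\cos\theta\,Uz-\sin\theta\,w$ and $V_\theta=U+(v-Uz)z^T$. Then $V_\theta$ has orthonormal columns, and*
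$$\Phi(V_\theta)-\Phi(\mathcal U)\le-\sin\theta\cos\theta\;w^TGz+\frac{\sin^2\theta}2\Big(\sum_{n\in S}\frac{w_n^2}{p_n}-z^T\Lambda z\Big).$$

*Proof.* The matrix $V_\theta$ arises from $U$ by rotating $Uz$ towards $-w\in\mathcal U^\perp$. It vanishes outside $S$, and its squared row norms are $q_n^2=p_n^2-(Uz)_n^2+v_n^2$. Sum the inequality $q_n-p_n\le(q_n^2-p_n^2)/(2p_n)$ over $S$, and use $w^T\Xi=w^TG$. ∎

**Lemma A.5.** *Let $r<s$ and $j\notin S$. There is $V_0\in\mathbb R^{N\times r}$ with orthonormal columns supported in $S\cup\{j\}$ such that $H_0=(I-P_{\mathcal U})V_0$ is nonzero and*
$$\Phi(\mathcal U)-\Phi(V_0)\ge\frac{\sqrt\psi}{16}\|H_0\|_* .$$

*Proof.* Suppose first that $\psi\le64$. Let $T$ index the $r$ largest $p_n$, let $\tau=\min_Tp_n\le1$, and let $V_0$ be the coordinate basis of $\mathbb R^T$. Then
$$\sum_T(1-p_n)\le\frac1{1+\tau}\sum_T(1-p_n^2)=\frac1{1+\tau}\sum_{T^c}p_n^2\le\frac\tau{1+\tau}\sum_{T^c}p_n\le\frac12\sum_{T^c}p_n .$$
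Hence $\Phi(\mathcal U)-r\ge\frac12\sum_{T^c}p_n\ge\frac12\|U_{T^c}\|_*>0$. The singular values of both $U_{T^c}$ and $H_0$ are the sines of the principal angles between $\mathcal U$ and $\mathbb R^T$. This proves the claim in this case.

Now let $\psi>64$. Since $\Xi=U\Lambda+G$, one of $\|G\|_{op}$ and $\|\Lambda\|_{op}$ is at least $\sqrt\psi/2$.

If $\|G\|_{op}\ge\sqrt\psi/2$, take $V_0$ to be the matrix of Lemma A.4 for a leading singular pair $w,z$ of $G$ and a small angle $\theta>0$. Then $\|H_0\|_*=\sin\theta$, and $\Phi$ decreases by at least $\theta\sqrt\psi/2-O(\theta^2)$.

Otherwise, take a leading unit eigenvector $z$ of $\Lambda$ and set $V_0=U+(e_j-Uz)z^T$. Then $\|H_0\|_*=1$, $q_j=1$, and $q_n^2=p_n^2-(Uz)_n^2$ on $S$. Therefore
$$\Phi(\mathcal U)-\Phi(V_0)\ge\tfrac12z^T\Lambda z-1\ge\frac{\sqrt\psi}4-1\ge\frac{\sqrt\psi}8 .\qquad∎$$
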